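\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{{\cal P}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cL}{{\cal L}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Attainable motif profiles of natural visibility graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sequential motif profile of a natural visibility graph (VG) lists the frequencies of the subgraphs spanned by $n$ consecutive data of a time series. Profiles have been computed for several dynamics. Here we ask which vectors can be profiles at all, in the limit of long series. The overlap between successive windows imposes linear conservation laws, and we prove that these describe the attainable profiles if and only if $n\le4$. The possible sequences of motifs are recognized by a finite automaton if and only if $n\le5$. For every sufficiently large fixed $n$, the attainable profiles form a convex set which is not semialgebraic, and no algorithm can decide whether a given linear inequality holds on it. It is also undecidable whether a given finite set of motifs, of unrestricted size, can be avoided by arbitrarily long series. By contrast, horizontal visibility profiles of series without ties fill a polytope for every $n$.
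\end{abstract}

\maketitle

\section{Introduction}

Visibility algorithms \cite{vg,hvg} turn a time series into a graph, whose features are then used to describe and classify the dynamics. One such feature is the sequential motif profile of Iacovacci and Lacasa, developed first for horizontal visibility graphs (HVGs) \cite{IL1} and then for natural ones \cite{IL2}. In \cite{IL2} the six admissible VG motifs of size four are described by linear inequalities, and their frequencies are computed for chaotic and random processes. That work also counts the degrees of freedom of a profile, discusses forbidden motifs, and regards the succession of motifs as a symbolization of the series. These three themes lead to a question that precedes any choice of dynamics: which successions of motifs, and which profiles, can a time series have?

For ordinal patterns \cite{BP} the answer is known. Borga and Penaguiao \cite{BoP} proved that the attainable frequencies fill a polytope, cut out by the requirement that successive windows agree where they overlap. VG motifs, however, depend on the values of the data and not only on their ranks. What is known about their realizability concerns one finite graph at a time. Abello and E\u{g}ecio\u{g}lu \cite{AE} found a seven-node visibility graph which cannot be drawn with equally spaced data, and Ameer {\it et al.} \cite{Ameer} reduced realizability at prescribed times to a linear program. We are not aware of earlier work on the set of all VG profiles.

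In this paper we locate the exact window sizes at which the analogy with ordinal patterns fails, and we show that for large windows the linear inequalities between motif frequencies are undecidable. The latter result recalls the theorem of Hatami and Norine on subgraph densities \cite{HN}. There the subgraphs are part of the input. Here their size is fixed and only the coefficients vary. The mechanism is that lines of sight can carry real numbers from one window to the next.

Section II defines the set of attainable profiles and recalls the horizontal case. Section III finds the dimension of this set and proves the two thresholds (Theorems \ref{t1} and \ref{t2}). Section IV shows how motifs simulate computations and derives the undecidability results (Theorems \ref{t3} and \ref{t4}). Section V concludes.

\section{Visibility graphs and attainable profiles}

Let ${\bf x}=(x_1,\dots,x_N)$ be a real series. Two nodes $i<j$ of its VG see each other, written $i\sim j$, if all points $(k,x_k)$ with $i<k<j$ lie strictly below the chord from $(i,x_i)$ to $(j,x_j)$. An {\em $n$-motif} is the VG, with ordered nodes, of some series of $n$ data. We write $M_n$ for their number, counting admissible motifs only, so that $M_3=2$ and $M_4=6$. The window size satisfies $n\ge3$ throughout.

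A sliding window reads from ${\bf x}$ a word of $N-n+1$ motifs. The set of all such words is denoted by $\cL_n$. The profile $Z^n({\bf x})=(\Phi_\gamma)$ lists the relative frequency of each motif $\gamma$ in the word. Our object is the set
\[
\cP_n=\{\text{limits of } Z^n({\bf x}) \text{ along sequences of series whose lengths tend to infinity}\}.
\]
A VG is unchanged if the series is multiplied by a positive number or if an affine function of time is added to it. We use three further elementary facts.
\begin{itemize}
\item[(F1)] Every VG is realized by a series with no three collinear data. Indeed, subtracting $\varepsilon t^2$ from $x_t$ raises the middle point of each triple slightly relative to its chord, and for small $\varepsilon>0$ this changes no edge.
\item[(F2)] If $i<k<j$ and $i\sim k\sim j$, then $i\sim j$ if and only if the datum $k$ lies strictly below the chord from $i$ to $j$.
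\item[(F3)] Two series can be {\em glued} into a series ${\bf x}\oplus{\bf y}$, in which the last datum of ${\bf x}$ is the first datum of ${\bf y}$ and no edge passes over it. It suffices to add a steeply decreasing affine function to ${\bf y}$.
\end{itemize}
The set $\cP_n$ is compact, and gluing long series shows that it is convex.

It is also the closure of the set of profiles of stationary ergodic Markov chains with a smooth marginal density, which are among the processes treated in \cite{IL2}. One inclusion is the ergodic theorem. For the other, perturb ${\bf x}$ so that its values are distinct and no three data are collinear. Consider the chain which visits small disjoint intervals around $x_1,\dots,x_N$ cyclically, drawing from a smooth density in each. Its profile is within $O(n/N)$ of $Z^n({\bf x})$. Hence a linear inequality holds on $\cP_n$ exactly when it holds for all these processes.

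\subsection{Conservation laws and the horizontal case}

The {\em overlap graph} has the $(n-1)$-motifs as vertices. Each $n$-motif $\gamma$ is an arrow from the motif $\gamma^-$ on its first $n-1$ nodes to the motif $\gamma^+$ on its last $n-1$ nodes. Every word of $\cL_n$ is a walk in this graph, so every point of $\cP_n$ satisfies
\begin{equation}
\sum_{\gamma^-=v}\Phi_\gamma=\sum_{\gamma^+=v}\Phi_\gamma\qquad\text{for each $(n-1)$-motif } v.
\label{cons}
\end{equation}
The probability vectors satisfying Eq.~(\ref{cons}) form the {\em cycle polytope} $\cC_n\supseteq\cP_n$. Its vertices are the uniform distributions on simple cycles \cite{BoP}.

The main theorem of \cite{BoP} states that the attainable frequencies of ordinal patterns fill the cycle polytope of their own overlap graph. In the absence of ties an HVG motif is a function of the ordinal pattern \cite{IL1}. The attainable HVG profiles of such series are therefore a linear image of that polytope, and any linear inequality between them can be tested on finitely many computable points.

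\section{Theory for the first window sizes}

\subsection{When do the conservation laws suffice?}

\begin{theorem}\label{t1}
For every $n\ge3$, both $\cP_n$ and $\cC_n$ have dimension $M_n-M_{n-1}$. They are equal if and only if $n\le4$.
\end{theorem}

\subsubsection{Degrees of freedom}

Let $\pi$ be a concave series of $n-1$ data, whose VG is a path. If $g$ is a motif of size $n-1$ or $n$, the motif word of $\pi\oplus g\oplus\pi$ is a closed walk. In particular the overlap graph is connected. Let $W(g)$ be the vector of motif counts of this walk. The series $\pi\oplus g\oplus\pi\oplus g\oplus\cdots$ shows that a positive multiple of $W(g)$ lies in $\cP_n$.

For an $(n-1)$-motif $v$, let $U(v)$ be the count vector of $v\oplus\pi$. Then
\[
W(\gamma)-W(\gamma^-)={\bf e}_\gamma+U(\gamma^+)-U(\gamma^-),
\]
where ${\bf e}_\gamma$ is a unit vector. Thus any real solution $Z=(\Phi_\gamma)$ of Eq.~(\ref{cons}) equals $\sum_\gamma\Phi_\gamma[W(\gamma)-W(\gamma^-)]$. So $\cP_n$ spans the solution space, which has dimension $M_n-M_{n-1}+1$ by connectedness. Normalization removes one dimension.

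\subsubsection{The case $n\le4$}

The second differences $d_t=x_{t-1}-2x_t+x_{t+1}$ can be prescribed freely, and they determine the VG. A 3-motif records whether one $d_t$ is positive. For four data $x_0,\dots,x_3$ in general position, the inequality sets of \cite{IL2} take the form shown in Table \ref{tab}.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{cccc}
{\bf Label}&{\bf Inequality set}&{\bf Label}&{\bf Inequality set}\\
1&$d_1<0,\ d_2<0$&3&$d_1>0,\ d_2<-d_1/2$\\
4&$d_1<0,\ 0<d_2<-2d_1$&5&$d_1>0,\ -d_1/2<d_2<0$\\
6&$d_1<0,\ d_2>-2d_1$&7&$d_1>0,\ d_2>0$
\end{tabular}
\end{ruledtabular}
\caption{The six 4-motifs, labelled as in \cite{IL2}.}
\label{tab}
\end{table}

Each entry can be solved for $d_2$ whenever $d_1$ has the required sign. Hence every walk is realized, one datum at a time, and $\cP_n=\cC_n$ for $n\le4$. In particular, a probability vector on the six motifs is attainable if and only if
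\begin{equation}
\Phi_3+\Phi_5=\Phi_4+\Phi_6 .
\end{equation}
The five degrees of freedom counted in \cite{IL2} thus reduce to four for long series. For the logistic map, the rounded values reported there give $0.289+0.0439$ on the left and $0.3333+0$ on the right.

\subsubsection{The case $n\ge5$}

We construct a cycle that no series can follow. For $n=5$ the obstruction is the one in the seven-node graph of \cite{AE} (see also \cite{Ameer}).

Put $m=n-1\ge4$ and call the multiples of $m$ {\em hubs}. Define a graph $H$ on $\mathbb Z$ by joining two nodes at distance at most $m$ in three cases: they are consecutive, one of them is a hub, or they are $t$ and $t+m$ with $t\equiv\pm1\pmod m$.

Every window of $n$ nodes of $H$ is a motif. If both of its ends are hubs, take a concave series and raise its ends very high. Otherwise the window has one hub, and each side of it is realized by a concave series with a very high hub at one end. If both sides have at least two further nodes, glue them at the hub. If one side has a single node, raise that node until it sees the farthest node of the other side and no other node of that side.

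A window of $m\ge4$ nodes has exactly one hub, whose position is determined by the edges. So the $n$-node windows of $H$ form a simple cycle $\Gamma$ of length $m$, and the uniform distribution on $\Gamma$ lies in $\cC_n$.

Suppose that $2m-2$ successive motifs of a series belong to $\Gamma$. They must follow the cycle. After a shift of time, the VG then agrees with $H$ on all pairs at distance at most $m$ in $[1-m,m-1]$. Put $s_t=(x_t-x_0)/t$. Since $0\sim m-1$, we have $s_1<s_{m-1}$. The data $x_1,\dots,x_{m-1}$ are concave, because $H$ has no edge of length two among them. Therefore
\[
2s_2\ \ge\ \frac{(m-3)s_1+(m-1)s_{m-1}}{m-2}\ >\ s_1+s_{m-1},
\]
and symmetrically $2s_{-2}<s_{-1}+s_{1-m}$. The edges $1-m\sim1$ and $-1\sim m-1$ give $s_1>s_{1-m}$ and $s_{m-1}>s_{-1}$. Hence $s_2>s_{-2}$, and (F2) yields $-2\sim2$, which is not an edge of $H$. It follows that
\begin{equation}
\sum_{\gamma\in\Gamma}\Phi_\gamma\le1-\frac1{2n-4}\qquad\text{on }\cP_n .
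\end{equation}
This completes the proof of Theorem \ref{t1}.\epf

\subsection{When does the symbolization have finitely many states?}

A set of words is {\em regular} if a finite automaton recognizes it. By the Myhill--Nerode theorem, this holds exactly when prefixes have only finitely many different sets of allowed continuations.

\begin{theorem}\label{t2}
$\cL_n$ is regular if and only if $n\le5$. Consequently $\cP_5$ is a polytope with rational vertices.
\end{theorem}

The consequence is standard. Delete the states of the automaton that no accepted word uses. An accepting path splits into simple cycles and a bounded remainder, and each simple cycle can be repeated at will. So $\cP_5$ is the convex hull of the frequency vectors of these cycles.

For $n\le4$, $\cL_n$ consists of all walks in a finite graph and is regular. For $n>6$, restricting each motif to its first six nodes maps $\cL_n$ onto $\cL_6$, and such a substitution preserves regularity. It remains to treat $n=5$ and $n=6$.

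\subsubsection{The case $n=5$}

A 5-motif on $x_0,\dots,x_4$ is specified by its two 4-motifs and by whether $0\sim4$. The depths of $x_1,x_2,x_3$ below the chord are positive multiples of $3d_1+2d_2+d_3$, $d_1+2d_2+d_3$ and $d_1+2d_2+3d_3$. So $0\sim4$ if and only if
\[
d_3>\theta(d_1,d_2):=\max\{-3d_1-2d_2,\ -d_1-2d_2,\ -(d_1+2d_2)/3\}.
\]
By (F1) we may require all inequalities to be strict. We regard pairs $(d_1,d_2)$ up to positive scale as points of a circle, which Table \ref{tab} divides into six open arcs. Let ${\cal T}(d_1,d_2)=(d_2,\theta(d_1,d_2))$. Let ${\cal O}^+$ consist of the six boundary points and all their forward images under $\cal T$, and let ${\cal O}^-$ be its mirror image under $d_1\leftrightarrow d_2$.

For $w\in\cL_5$, let $I(w)$ be the set of final pairs of the realizations of $w$. We claim that $I(w)$ is an open subarc of one of the six arcs, with ends in ${\cal O}^+$. Start from the arc of the first 4-motif and argue by induction. Write the current arc as $\{a<d_1<b\}$, with $d_2=\pm1$ fixed and $a,b$ possibly infinite. The function $\theta(\cdot,d_2)$ is a decreasing bijection of $\mathbb R$. The possible values of $d_3$ therefore form $(\theta(b,d_2),\infty)$ if the long edge is present, and $(-\infty,\theta(a,d_2))$ if it is absent. Intersecting with the arc of the next 4-motif proves the claim.

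By time reversal, the initial pairs of the realizations of a word $w'$ form an open arc $J(w')$ with ends in ${\cal O}^-$. Since realizations can be rescaled, $ww'\in\cL_5$ if and only if $I(w)$ meets $J(w')$.

The six boundary points all lie on a single orbit of $\cal T$. It consists of the consecutive pairs of the palindromic sequence
\begin{equation}
\dots,4,1,-2,\ 3,0,-1,\ {\bf 2},\ -1,0,3,\ -2,1,4,\ \dots,\ -k-1,k,k+3,\ \dots
\end{equation}
Indeed $\theta(-1,2)=-1$ and $\theta(2,-1)=0$, and for $k\ge0$
\[
\theta(-k-1,k)=k+3,\qquad\theta(k,k+3)=-k-2,\qquad\theta(k+3,-k-2)=k+1 .
\]
The left half follows because the relation $d_3=\theta(d_1,d_2)$ is symmetric in $d_1$ and $d_3$.

Thus ${\cal O}^+$ accumulates only at $(1,1)$, $(1,-1)$ and $(-1,1)$, through the points $(k,k+3)$, $(k+3,-k-2)$ and $(-k-1,k)$. The set ${\cal O}^-$ approaches the same three limits through $(k+3,k)$, $(k,-k-1)$ and $(-k-2,k+3)$, in each case from the opposite side. We can therefore cut the six arcs at finitely many points so that no remaining open arc meets both ${\cal O}^+$ and ${\cal O}^-$.

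Whether $I(w)$ meets $J(w')$ is decided by comparing their ends. It therefore depends on $w$ only through the cut points or remaining arcs in which the ends of $I(w)$ lie. There are finitely many possibilities, so $\cL_5$ is regular.

\subsubsection{The case $n=6$}

We use series made of valleys of three types $(g,b)$, where $g$ is the length of the valley and its interior nodes at offsets $1$ and $b$ are singled out:
\[
{\sf F}=(3,2),\qquad{\sf R}=(4,3),\qquad{\sf A}=(4,2).
\]
A word of $N\ge2$ types $(g_k,b_k)$ is {\em legal} if it begins and ends with ${\sf F}$, every ${\sf R}$ is followed by ${\sf A}$, and every ${\sf A}$ is followed by ${\sf F}$. Put $p_0=0$, $p_k=p_{k-1}+g_k$, $y_k=p_{k-1}+1$ and $z_k=p_{k-1}+b_k$. Let ${\cal K}$ be the set of legal words for which some series satisfies
\begin{equation}
p_{k-1}\sim p_k,\ \ z_k\sim p_k\quad(1\le k\le N);\qquad
p_{k-1}\not\sim y_{k+1},\ \ z_k\not\sim p_{k+1},\ \ y_k\sim z_{k+1}\quad(1\le k<N).
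\label{val}
\end{equation}
In a legal word all these pairs are at distance at most five. If $\cL_6$ were regular then so would be ${\cal K}$, since a nondeterministic automaton could guess the 6-motifs and check Eq.~(\ref{val}). We show that ${\cal K}$ is not regular.

Let $\kappa_k$ be the increase of slope at $p_k$ of the polygon through the data at $p_0,\dots,p_N$, and set $\kappa_0=\kappa_N=0$. Write the depths of $y_k$ and $z_k$ below this polygon as $h_k$ and $(g_k-b_k)\ell_k$. Put $\alpha_k=1/(g_k-1)$ and $\beta_k=(g_k-b_k)/b_k$. By (F2), Eq.~(\ref{val}) implies that all $h_k,\ell_k$ are positive and that, for $1\le k<N$,
\[
h_{k+1}\ge\kappa_k,\qquad\ell_k\ge\kappa_k,\qquad\kappa_k>\alpha_kh_k+\beta_{k+1}\ell_{k+1}.
\]
Hence
\begin{equation}
\kappa_k>0,\qquad\kappa_k>\alpha_k\kappa_{k-1}+\beta_{k+1}\kappa_{k+1}\qquad(1\le k<N).
\label{jac}
\end{equation}
Conversely, given a solution of Eq.~(\ref{jac}), take $h_k=\kappa_{k-1}+\varepsilon$ and $\ell_k=\kappa_k+\varepsilon$ with $\varepsilon>0$ small, and make the remaining data very deep. Then $y_k\sim p_k$ because $\alpha_kh_k<\kappa_k<\ell_k$, and $p_k\sim z_{k+1}$ because $\beta_{k+1}\ell_{k+1}<\kappa_k<h_{k+1}$. Now (F2) gives Eq.~(\ref{val}).

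Eq.~(\ref{jac}) is solvable if and only if the numbers $r_1=1$ and $r_k=1-\alpha_k\beta_k/r_{k-1}$ ($2\le k<N$) are all positive. This is the classical criterion for chain sequences \cite{Wall}. In one direction, induction gives $r_k\kappa_k>\beta_{k+1}\kappa_{k+1}\ge0$. In the other, increase all $\alpha_k,\beta_k$ so slightly that the $r_k$ stay positive, and with these new values set $\kappa_{N-1}=1$ and $\kappa_k=\beta_{k+1}\kappa_{k+1}/r_k$.

The products $\alpha\beta$ are $1/4$, $1/9$ and $1/3$ for ${\sf F}$, ${\sf R}$ and ${\sf A}$. In the variable $\delta=2r-1$, the letters other than the first and the last act by
\begin{equation}
{\sf F}:\delta\mapsto\frac{\delta}{1+\delta},\qquad
{\sf R}:\delta\mapsto\frac{\delta+5/9}{1+\delta},\qquad
{\sf A}:\delta\mapsto\frac{\delta-1/3}{1+\delta}.
\end{equation}
A legal word lies in ${\cal K}$ exactly when $\delta$, started at $1$, stays above $-1$. Since ${\sf F}$ adds one to $1/\delta$, a value survives arbitrarily many letters ${\sf F}$ if and only if it is nonnegative. The block ${\sf RA}$ acts by $\delta\mapsto(3\delta+1)/(9\delta+7)$. It maps $[-1/2,-1/3)$ onto $[-1/5,0)$ and $[-1/3,0)$ to nonnegative values, and the intermediate value after ${\sf R}$ is positive in both cases.

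For $j\ge4$ the prefixes ${\sf F}^j{\sf A}$ lead to the distinct values $(3-j)/(3j+3)\in(-1/3,0)$. So it suffices to find, for any $\delta<\delta'$ in $[-1/3,0)$, a legal continuation which only $\delta'$ survives. Apply ${\sf F}$ until the smaller value enters $[-1/2,-1/3)$, which takes at least one step, and then apply ${\sf RA}$.

If the larger value was at least $-1/3$ just before ${\sf RA}$, it is now nonnegative while the smaller one is negative, and a long string of ${\sf F}$ separates them. Otherwise both values are back in $[-1/3,0)$, and their distance has grown by a factor of at least $4/3$. Indeed, between the two values each ${\sf F}$ has derivative at least $1$, the last ${\sf F}$ at least $16/9$, and ${\sf RA}$ has derivative $12/(9\delta+7)^2\ge3/4$. The second case cannot recur forever, which proves Theorem \ref{t2}.\epf

\section{Theory for large windows}

The valleys above pass one real parameter along the series. We now show that larger windows can pass any finite number of parameters and subject them to arbitrary rational linear tests. Encoding algebra by collinearities is a classical idea, familiar from Mn\"ev's theorem \cite{Mnev}. Here the configuration must also repeat periodically, leave all the required lines of sight free, and sit at equally spaced times.

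\subsection{Motifs simulate linear inequalities}

A {\em linear system} consists of a finite alphabet and, for each letter $a$, a nonempty finite set $\Lambda_a$ of nonzero rational linear forms on $\mathbb R^D\times\mathbb R^D$. A word $a_0\dots a_{N-1}$ is {\em solvable} if there are $u_0,\dots,u_N\in\mathbb R^D$ with $\lambda(u_k,u_{k+1})>0$ for all $k$ and all $\lambda\in\Lambda_{a_k}$.

\begin{lemma}\label{sim}
From a linear system one can compute an integer $T$ and disjoint sets $S_a$ of motifs of size $2T+1$ with the following properties.

(a) If the motifs of a series starting at times $t,t+T,\dots,t+(N-1)T$ lie in $S_{a_0},\dots,S_{a_{N-1}}$ respectively, then $a_0\dots a_{N-1}$ is solvable.

(b) For each solvable word $a_0\dots a_{N-1}$ there is a series $x_0,\dots,x_{(N+1)T}$ whose motif starting at $kT$ lies in $S_{a_k}$ for $0\le k<N$, and whose other motifs lie in no $S_a$.
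\end{lemma}

\pf We first work with points at rational times, called {\em marks}, and consider visibility among them only.

{\it Step 1: registers.} Divide time into cells $[k,k+1)$. In cell $k$ place the following marks on the parabola $x=t^2$:
\begin{itemize}
\item an {\em anchor} at time $k$;
\item for each pair $(a,\lambda)$ with $\lambda\in\Lambda_a$, a {\em centre} at time $k+\tau$, with a different rational $\tau\in(0,1/4)$ for each pair;
\item $D+3$ equally spaced {\em registers}, at fixed rational offsets in $(1/4,1/2)$.
\end{itemize}
When heights are allowed to vary, let $u_k\in\mathbb R^D$ be the vector of third differences of the register heights in cell $k$. It vanishes on the parabola and can be prescribed freely. Consequently each form can be written over the registers of cells $0$ and $1$ as
\begin{equation}
\lambda(u_0,u_1)=\sum_ic_i\,x(t_i),\qquad\text{with}\quad\sum_ic_i\,(1,t_i,t_i^2)=0 .
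\label{dep}
\end{equation}

{\it Step 2: a gadget for each pair $(a,\lambda)$.} We build two small valleys, one on each side of the centre in cell $0$. Represent a point $(t,x)$ by any positive multiple of $(1,t,x)$. Let $E=(1,0,0)$ be the anchor and $R_i=(1,t_i,t_i^2)$ the registers. The linear function $h(s,t,x)=x-2\tau t+\tau^2s$ is positive above the tangent to the parabola at the centre and negative below it. By Eq.~(\ref{dep}) we may define
\[
\mu=\sum_{c_i>0}c_i\,\frac{h(R_i)}{h(E)}=\sum_{c_i<0}|c_i|\,\frac{h(R_i)}{h(E)}>0 .
\]
Let $V_1,\dots,V_I$ be $-\mu E$ followed by the vectors $|c_i|R_i$ with $c_i<0$, in order of decreasing $t_i$. Let $V_{I+1},\dots,V_J$ be $-\mu E$ followed by the vectors $c_iR_i$ with $c_i>0$, again in order of decreasing $t_i$. For a small rational $\varepsilon>0$ define $Q_0,\dots,Q_J$ by
\begin{equation}
Q_I=(1,\tau,\tau^2),\qquad Q_j-Q_{j-1}=\varepsilon V_j .
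\label{chain}
\end{equation}
These points are the marks of the gadget. Eq.~(\ref{dep}) gives $Q_0+Q_J=2Q_I$. By the choice of $\mu$, the three {\em peaks} $Q_0,Q_I,Q_J$ lie on the tangent, and the other $Q_j$ lie strictly below it.

Each step in Eq.~(\ref{chain}) moves straight away from the anchor or straight towards a register. Hence the times of the $Q_j$ increase, and we obtain $J+1$ collinear triples, each listed in order of time:
\[
(Q_0,Q_I,Q_J),\qquad(E,Q_{j-1},Q_j)\ \text{ for }j=1,I+1,\qquad(Q_{j-1},Q_j,R_i)\ \text{ when }V_j=|c_i|R_i .
\]
Copy all gadgets to the other cells by the map $(t,x)\mapsto(t+1,x+2t+1)$, which preserves both the parabola and visibility. We call the result the reference configuration.

We claim that, for small $\varepsilon$, the middle point of each triple sees both ends. This is clear for consecutive $Q_j$ and for consecutive peaks. The remaining segments join $E$ to $Q_0$ or $Q_I$, or join $Q_j$ to $R_i$. As $\varepsilon\to0$ they tend to chords of the parabola, so by strict convexity they pass above all intervening marks outside their own gadget. The segments from $E$ run above the tangent, and so clear their own gadget too.

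For the segment from $Q_j$ to $R_i$, note that its slope tends to $\tau+t_i$. The remaining steps in the same valley aim at earlier registers, so they have smaller slopes. The segment therefore either starts at the peak which ends that valley, or passes strictly above the rest of the valley, including this peak. From there on it is above the tangent. This proves the claim. We fix such an $\varepsilon$, small enough that the gadgets occupy disjoint time intervals within $(k,k+1/4)$.

{\it Step 3: what a gadget measures.} Now give the marks arbitrary heights. Keep the first two coordinates of all vectors $E,R_i,Q_j$, and let the third follow the heights. Define $e_0,\dots,e_J$ by
\[
Q_0+Q_J-2Q_I=(0,0,e_0),\qquad Q_j-Q_{j-1}-\varepsilon V_j=\pm(0,0,e_j),
\]
with the sign $+$ for $j\le I$ and $-$ for $j>I$. Summing these relations, the anchor cancels and we find
\begin{equation}
\varepsilon\,\lambda(u_0,u_1)=e_0+e_1+\dots+e_J .
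\label{key}
\end{equation}
Each $e_j$ is a nonzero linear form in the three heights of one triple, and it vanishes when the triple is collinear. It is thus a fixed nonzero multiple of the depth of the middle point below the chord. For $e_0$ the multiple is positive.

Call the gadget {\em on} if, in each triple, the middle point sees both ends, and the ends see each other exactly when the multiple is positive. This is a property of the graph alone. By (F2) it implies $e_0>0$ and $e_j\ge0$ for all $j$, and hence $\lambda(u_0,u_1)>0$.

Conversely, let $u_0,\dots,u_N$ solve a word. Starting from the reference configuration, move the registers by $O(\eta)$ so that their third differences become $\eta u_k$, where $\eta>0$. Leave the anchors and centres fixed. In each gadget, $e_1,\dots,e_J$ can now be given any values by choosing the heights successively outwards from the centre. In cell $k<N$, for a gadget belonging to the letter $a_k$, give them all the value $\varepsilon\eta\lambda(u_k,u_{k+1})/(J+1)>0$. By Eq.~(\ref{key}), $e_0$ takes the same value. For the other gadgets of the cell give them the value $-\eta$.

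All marks have moved by $O(\eta)$, so for small $\eta$ the visibilities of Step 2 persist. By (F2), the gadgets that are on in cell $k$ are exactly those of $a_k$.

{\it Step 4: equal spacing.} Multiply time by an integer $T$ such that all marks fall on even integers. Between consecutive marks $p<p'$, place the datum at each integer time $t$ at depth $K(t-p)(p'-t)$ below their chord, with $K>0$. This does not affect visibility between marks. For large $K$ we have $d_t<0$ at the marks and $d_t=2K>0$ elsewhere.

Define $S_a$ as the set of motifs on $\{0,\dots,2T\}$ with two properties. First, for $0<t<2T$ we have $t-1\not\sim t+1$ exactly when $t$ is the time of a mark. Second, the gadgets of the first cell that are on are exactly those of $a$. These sets are disjoint, and Step 3 gives (a) and the first assertion of (b). For the second assertion, exactly one gap between marks in each period is longer than $T/2$. The set of mark times thus has least period $T$, and a window that is out of phase violates the first property.

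All choices are effective, since they involve finitely many rational inequalities and the motifs of a given size can be listed by linear programming.\epf

\subsection{Linear inequalities simulate programs}

A {\em program} is a finite set of instructions acting on a vector $v$ of real variables. Each instruction has a {\em guard}, made of finitely many strict rational affine inequalities, and a rational affine {\em update}. A {\em run} is a finite word of instructions which can be executed, with all guards satisfied, from some initial vector. The initial vector is arbitrary. A finite control state can be stored in one variable $s$, with guards $|s-q|<1/2$ and updates $s:=q'$ for integers $q,q'$.

By (F1), a VG cannot force an equality between data. Exact updates can nevertheless be enforced by interval arithmetic.

\begin{lemma}\label{prog}
From a program one can compute a linear system whose solvable words are exactly the runs.
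\end{lemma}

\pf Replace $v$ by $(z,zv)$ and add the guard $z>0$. The guards of an instruction $a$ become homogeneous inequalities $g\cdot v>0$, and its update becomes a matrix $B_a$. Discard instructions with a guard $g=0$, which never occur in a run. On pairs $u=(c,\rho)$ and $u'=(c',\rho')$, with $\rho,\rho'$ scalars, impose
\[
\rho>0,\qquad g\cdot c>\|g\|_1\,\rho\ \text{ for each guard $g$ of $a$},\qquad\|c'-B_ac\|_\infty+\|B_a\|_\infty\,\rho<\rho' .
\]
These amount to finitely many strict linear inequalities. Given a solution, the exact orbit $v_k$ of $v_0=c_0$ satisfies $\|v_k-c_k\|_\infty\le\rho_k$ by induction, and so it satisfies the guards. Given a run, take $c_k=v_k$ and $\rho_k=\eta\,(1+\max_a\|B_a\|_\infty)^k$ with $\eta>0$ small.\epf

Given a program, take $T$ and $S_a$ from the two lemmas and let $n\ge3T+1$. An $n$-motif on $\{0,\dots,n-1\}$ has {\em type} $a$ if its nodes $0,\dots,2T$ span a motif in $S_a$. It is a {\em break} if it has a type but its nodes $T,\dots,3T$ span a motif in none of the sets $S_a$. We write $\Phi_a$ and $\Phi_{\rm br}$ for the total frequencies of motifs of type $a$ and of breaks.

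\subsection{Inequalities between motif frequencies}

\begin{theorem}\label{t3}
There is an integer $n_0$ such that, for each fixed $n\ge n_0$, no algorithm decides from a given integer vector $(c_\gamma)$ whether $\sum_\gamma c_\gamma\Phi_\gamma\ge0$ holds on $\cP_n$. For these $n$ the set $\cP_n$ is not semialgebraic, and in particular it is not a polytope.
\end{theorem}

\pf A counter machine has finitely many states and finitely many nonnegative integer counters, which it can increment, decrement and test for zero. There is a fixed such machine ${\cal M}$ for which it is undecidable, given $k\ge1$, whether ${\cal M}$ halts from the counter values $(k,0,\dots,0)$ \cite{Minsky}. Write ${\cal M}$ as a program, testing a counter $y$ by $|y|<1/2$ or $y>1/2$. Add two variables $m,i$, a control state {\it load}, and four instructions:
\begin{itemize}
\item {\sf start}: from the halting state, set $m$ and $i$ to $0$ and go to {\it load};
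\item {\sf up}: in {\it load}, if $m>-1/2$ and $|i|<1/2$, replace $(m,i)$ by $(m+1,m+1)$;
\item {\sf tick}: in {\it load}, if $i>1/2$, decrease $i$ by one;
\item {\sf launch}: in {\it load}, if $|i|<1/2$, set the counters to $(m,0,\dots,0)$ and go to the initial state of ${\cal M}$.
\end{itemize}
This program fixes $T$, and we put $n_0=3T+1$. For $k\ge1$ we claim that
\begin{equation}
(k^2-1)\,\Phi_{\sf start}-(2k+1)\,\Phi_{\sf up}+2\,\Phi_{\sf tick}+2(k+1)^2\,\Phi_{\rm br}\ \ge\ 0
\label{ineq}
\end{equation}
holds on $\cP_n$ if and only if ${\cal M}$ does not halt on input $k$.

Give each instruction its coefficient in Eq.~(\ref{ineq}) as a weight, with weight zero for those not shown. Cut a run just before each {\sf start}. A piece extending from one {\sf start} to the next is a {\em round}. It loads an integer $m\ge0$ on which ${\cal M}$ halts, using $m$ instructions {\sf up} and $m(m+1)/2$ instructions {\sf tick}. Its weight is therefore
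\[
k^2-1-(2k+1)m+m(m+1)=(m-k)^2-1 .
\]
Only the first and last pieces can fail to be rounds. In any piece, the $l$th {\sf up} leaves $i=m>l-1/2$, so at least $l$ instructions {\sf tick} separate it from the next {\sf up}. A piece with $j$ instructions {\sf up} thus has weight at least $j(j-1)-(2k+1)j\ge-(k+1)^2$.

Suppose that ${\cal M}$ does not halt on $k$. Then every round has nonnegative weight, and every run has weight at least $-2(k+1)^2$. In an arbitrary series, split the starting times of the $n$-motifs that have a type into maximal arithmetic progressions of step $T$. Each progression spells a run, by Lemmas \ref{sim}(a) and \ref{prog}. Each ends in a break, except for at most $T$ of them which reach the end of the series. The left side of Eq.~(\ref{ineq}), evaluated on counts instead of frequencies, is hence at least $-2(k+1)^2T$. Dividing by the number of windows and passing to the limit gives Eq.~(\ref{ineq}).

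Suppose that ${\cal M}$ halts on $k$. The round with $m=k$ has weight $-1$. Repeat it $r$ times and apply Lemma \ref{sim}(b). The resulting series has no breaks, its total weight is $-r+O(1)$, and its length grows linearly in $r$. Any limit point of its profile as $r\to\infty$ violates Eq.~(\ref{ineq}). This proves the claim, and with it the undecidability.

Finally, suppose that $\cP_n$ were semialgebraic, that is, a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. By the Tarski--Seidenberg theorem, the real numbers $k$ for which Eq.~(\ref{ineq}) holds on $\cP_n$ would form a finite union of points and intervals. The set of inputs on which ${\cal M}$ halts would then be finite or cofinite, and hence decidable, which is a contradiction.\epf

\subsection{Forbidden motifs}

\begin{theorem}\label{t4}
No algorithm decides, given $n$ and a set of $n$-motifs, whether there are arbitrarily long series containing none of these motifs.
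\end{theorem}

\pf Given a program, let $n=3T+1$. Forbid all breaks, and all $n$-motifs in which none of the first $T$ nodes starts a motif from some $S_a$. By Lemmas \ref{sim} and \ref{prog}, arbitrarily long series avoid these motifs if and only if the program has arbitrarily long runs.

Hooper \cite{Hooper} proved that it is undecidable whether a given Turing machine has a configuration, with arbitrary state and arbitrary infinite tape, from which it never halts. By compactness this is equivalent to having arbitrarily long computations. We use the usual piecewise affine encoding \cite{Moore,Blondel}.

For a tape alphabet $\{0,\dots,q-1\}$ with $q\ge2$, read the two halves of the tape outwards from the head as base-$q$ expansions of numbers $y,y'$, with the scanned symbol first in $y$. The guards $s<qy<s+1$ and $s'<qy'<s'+1$ identify the leading digits $s,s'$. Once these digits and the state are known, a step of the machine is a rational affine update. Expanding the initial values in base $q$ turns a run into a computation. Conversely, a finite computation becomes a run once the unread part of the tape is altered to make $y$ and $y'$ irrational.\epf

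As an illustration, consider the program with the two instructions $v\mapsto2v$ on $(1,3/2)$ and $v\mapsto2v/3$ on $(3/2,3)$. It runs forever from any irrational $v\in(1,3)$, and a run of length $N$ uses the second instruction $N\log_32+O(1)$ times. Since $\log_32$ is irrational, we obtain a finite set of motifs which is avoided by arbitrarily long series but by no periodic series.

\subsection{Summary}

\begin{itemize}
\item For $n\le4$, every walk in the overlap graph is realized and $\cP_n=\cC_n$.
\item For $n=5$, the motif words are recognized by a finite automaton, and $\cP_5$ is a rational polytope strictly contained in $\cC_5$.
\item For $n\ge6$, no finite automaton recognizes the motif words, and $\cP_n\ne\cC_n$.
\item For $n\ge n_0$, $\cP_n$ is not semialgebraic and its linear inequalities are undecidable.
\end{itemize}

\section{Conclusions}

We have studied the set of all sequential motif profiles of natural visibility graphs. Its linear identities are simple, since for every $n$ they follow from normalization and the conservation laws. At the size $n=4$ used in \cite{IL2} there is no further constraint. New inequalities appear at $n=5$, finitely many states cease to suffice at $n=6$, and for large windows the linear inequalities encode the halting problem. This remains true if one asks only for inequalities valid for stationary ergodic Markov chains with smooth marginals.

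The thresholds in Theorems \ref{t1} and \ref{t2} are exact, but the one in Theorem \ref{t3} is not. Our $n_0$ comes from clearing denominators in the encoding of a counter machine, and we have not estimated it. Since $\cP_n$ is a linear image of $\cP_{n+1}$, there is a largest window size for which the attainable profiles form a polytope. We have shown that it is finite and at least five. Its value, and in particular whether $\cP_6$ is a polytope, remains open.

\end{document}
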